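# Improved Ratios for Approximating All Pareto Optimal Tours of the Metric TSP by a Single Tour

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the symmetric TSP with $Q$ metric criteria, Ehrgott measured a tour by the relative $l_p$-distance of its objective vector from those of all Pareto optimal tours, and proved the ratio $(2^p+1)^{1/p}$. For $1<p\le 2$ we lower this ratio to $3^{1/p}$, with a deterministic algorithm that is polynomial even if $Q$ is part of the input. In the Euclidean norm this replaces $\sqrt5$ by $\sqrt3$, and for fixed $Q$ we obtain $\sqrt{13/5}$.

We also determine the best asymptotic ratio in the Euclidean norm. Let $\delta$ be the norm of the vector of largest edge weights divided by the least norm of a tour. A polynomial algorithm achieves $1+O(\sqrt{Q\delta})$, and no algorithm can replace the leading term 1 by a smaller constant. For $2<p<\infty$ our improvement is only asymptotic: the ratio falls below $3/2$ once $\delta$ is small enough in terms of $p$ and $Q$.

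**Keywords:** Multicriteria Optimization, Travelling Salesman Problem, Approximation Algorithms, Local Search

**AMS subject classification:** 90C29, 90C27

## 1 Introduction

A planner with several conflicting criteria must in the end choose one route. Ehrgott [6] asked how well a single tour can represent the whole Pareto set of a metric travelling salesman problem (TSP). His main approximation result [6, Theorem 5] concerns multicriteria versions of the tree and Christofides heuristics. Both return a tour whose objective vector has relative $l_p$-distance at most $(2^p+1)^{1/p}$ from that of every Pareto optimal tour. Both need a spanning tree of minimal norm, and polynomial running time is established in [6] only for $p=1$.

The proof allows for the case that the two objective vectors have disjoint supports. But spanning trees and tours can be mixed, and a mixture of two nearly orthogonal vectors is shorter than either. We use this to obtain the following results. All algorithms are deterministic, and $p$ is fixed.

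1. For $1<p\le2$, the ratio $3^{1/p}$ is attained on all metric instances in polynomial time, with $Q$ part of the input (Theorem 1).
2. For $p=2$ and fixed $Q$, the ratio $\sqrt{13/5}<1.613$ is attained on all metric instances in polynomial time (Theorem 2).
3. For $p=2$ and arbitrary $Q$, the ratio $1+O(\sqrt{Q\delta})$ is attained in polynomial time, where $\delta$ compares single edges with whole tours. The leading term is best possible (Corollary 1 and Proposition 1).
4. For every $1<p<\infty$ the ratio of [6] is improved asymptotically, that is, when $\delta$ is small in terms of $p$ and $Q$ (Theorems 3 and 4).

| $p$ | 1.5 | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|---|
| Ratio of [6] | 2.447 | 2.236 | 2.080 | 2.031 | 2.005 | 2.000 |
| All instances, arbitrary $Q$ | 2.080 | 1.732 | – | – | – | – |
| Asymptotic ratio | 1.442 | **1** | 1.077 | 1.113 | 1.099 | 1.125 |

Table 1: Performance Ratios

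The remainder of this section fixes notation and states the known results we use. Section 2 contains the inequalities for vectors behind our bounds. Section 3 discusses earlier work and applies these inequalities to the TSP.

### 1.1 Tours and Performance Ratios

Each edge $e$ of $K_n$, $n\ge3$, has a rational weight vector $w(e)=(w_1(e),\dots,w_Q(e))\ge0$. Throughout, every $w_q$ is symmetric and satisfies the triangle inequality. We write $f(S)=\sum_{e\in S}w(e)$ for an edge set $S$, and $f(x)=\sum_e x_ew(e)$ for a vector $x$ indexed by the edges. A *tour* is a Hamiltonian cycle. A tour $C^*$ is *Pareto optimal* if no tour $C$ has $f(C)\le f(C^*)$ and $f(C)\ne f(C^*)$.

Inequalities, absolute values and positive parts $x_+$ of vectors are componentwise. The norm $\|\cdot\|$ is the $l_p$-norm for a fixed rational $p\in(1,\infty)$. Following [6, Definition 2], let

$$R_2(C,C^*)=\frac{\|f(C)-f(C^*)\|}{\|f(C^*)\|}.$$

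An algorithm is *$\beta$-approximate* if its tour $C$ satisfies $R_2(C,C^*)\le\beta$ for all Pareto optimal $C^*$. Our upper bounds in fact hold for every tour $C^*$.

Let $D_q=\max_e w_q(e)$ and $D=(D_1,\dots,D_Q)$. We discard criteria with $D_q=0$. A spanning tree $T$ contains a path between any two nodes, and a tour $C$ contains two edge-disjoint ones. Hence

$$f(T)\ge D,\qquad f(C)\ge 2D. \tag{1}$$

Put

$$\mathrm{opt}=\min_C\|f(C)\|,\qquad \delta=\frac{\|D\|}{\mathrm{opt}}\le\frac12,\qquad m=\min\{p,2\},\qquad \kappa=Q^{1-1/p}\delta^{1-1/m}.$$

An algorithm has *asymptotic ratio* $\beta$ if it is $(\beta+o(1))$-approximate on every sequence of instances with $\kappa\to0$. For $p=2$ we have $\kappa=\sqrt{Q\delta}$. For fixed $Q$ the condition is simply $\delta\to0$. For example, if the criteria are shortest path metrics of unweighted graphs of diameter at most $\Delta$, then $\delta\le\Delta/n$.

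### 1.2 Tools

**(F1)** For spanning trees $T,T'$ there is a bijection $\pi:T\to T'$ such that $T-e+\pi(e)$ is a spanning tree for every $e\in T$ [4].

**(F2)** For fixed $Q$ one can compute, in time polynomial in the input and $1/\varepsilon$, a set of spanning trees that contains, for every spanning tree $T'$, a tree $T$ with $f(T)\le(1+\varepsilon)f(T')$ [15].

**(F3)** The subtour polytope $P$ consists of all $x\ge0$ with value 2 at every node and at least 2 on every cut. It has a polynomial separation algorithm. If $x\in P$, then $(1-1/n)x$ lies in the spanning tree polytope. For a node set $O$ of even size, an *$O$-join* is an edge set whose nodes of odd degree are exactly those of $O$. For nonnegative scalar weights a minimum $O$-join can be found in polynomial time, and its weight is at most half that of any $x\in P$. See [18, 20].

**(F4)** If a point lies on a face of dimension $d$ of a matroid polytope, its fractional entries sum to at most $d$ [10, Theorem 4].

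**(F5)** For $0\ne x\ge0$ let $\nabla(x)=(x_q^{p-1})_q/\|x\|^{p-1}$. Then $\langle\nabla(x),x\rangle=\|x\|$ and $\langle\nabla(x),h\rangle\le\|h\|$. With $K=\max\{2/p,\,p-1\}$,

$$\|x+h\|\le\|x\|+\langle\nabla(x),h\rangle+K\frac{\|h\|^m}{\|x\|^{m-1}}. \tag{2}$$

This is the uniform smoothness of $l_p$. Indeed, $\|x+h\|^m+\|x-h\|^m\le2\|x\|^m+mK\|h\|^m$, see [2]. Concavity of the $m$-th root gives $\|x+h\|+\|x-h\|\le2\|x\|+K\|h\|^m/\|x\|^{m-1}$, and $\|x-h\|\ge\|x\|-\langle\nabla(x),h\rangle$.

## 2 General Approximability Results

In this section $u$ stands for the objective value of a computed solution and $y$ for that of a Pareto optimal one. The first lemma concerns a single criterion of a tour obtained from a tree of weight $t$.

**Lemma 1** *Let $1<p\le2$, $r=p-1$ and $\mu=1+r(1-r)/3$. If positive numbers satisfy $2D\le y$ and $2D\le u\le2t$, then*

$$|u-y|^p\le3y^p+2^p\mu\Big[t^p-y(t+D)^r-\frac{r(1-r)}6D^p\Big].$$

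**Proof:**
By homogeneity let $y=1$. Put $s=2t$ and $d=2D\le\min\{1,s\}$. Since $\mu\le3/2$ and $d^p\le d$, it suffices to show

$$E:=|u-1|^p+\mu\big(2(s+d)^r-s^p\big)+\tfrac14r(1-r)d\le3 .$$

First let $u\ge1$, so that $s\ge1$ and $|u-1|\le s-1$. Concavity of the $r$-th power gives

$$(s-1)^p\le s^p\Big(1-\frac1s\Big)\Big(1-\frac rs\Big)=s^p-ps^r+rs^{r-1},\qquad (s+d)^r\le s^r+rs^{r-1}.$$

With $a=r(s-1)$ and $s^{r-1}\le1$ we obtain

$$\begin{aligned}E&\le(1-\mu)s^p+(2\mu-p)s^r+r(1+2\mu)+\tfrac14r(1-r)\\&=3r+(1-r)\Big[\tfrac13s^r(3+r-a)+\tfrac23r^2+\tfrac14r\Big].\end{aligned}$$

We have $s^r\le1+a$. So $s^r(3+r-a)$ is either negative or at most $(1+a)(4-a)\le25/4$. The bracket is thus at most $\frac{25}{12}+\frac23+\frac14=3$, and $E\le3$.

Now let $u<1$, so that $|u-1|^p\le1-d$. From $(s+d)^r\le1+r(s+d-1)$, $s^p\ge1+p(s-1)$ and $s\ge d$ we get

$$E\le1-d+\mu\big(1+2rd+(1-r)(1-d)\big)+\tfrac14r(1-r)d .$$

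The right side is affine in $d$. At $d=0$ it is at most $1+(1+r/2)(2-r)\le3$. At $d=1$ it is at most $1+2r+\frac54(1-r)\le3$. □

Next we consider a solution that is 2-approximate for the weighted sum whose weights are its own gradient. Define

$$\rho_p=3^{2/p-1}\quad(1<p\le2),\qquad \rho_p=\Big(\sup_{x>0}\frac{|1-x|^p+2x-1}{x^p}\Big)^{1/p}\quad(p\ge2).$$

Both formulas give $\rho_2=1$. For $p>2$ the numerator is negative near 0, so the supremum is finite. For instance, $\rho_3=(5/4)^{1/3}$. In all cases $\rho_p\ge1$.

**Lemma 2** *For $u,y\in\mathbb R^Q_+$ with $u\neq0$,*

$$\|u-y\|\le\rho_p\|y\|+\big(\|u\|-2\langle\nabla(u),y\rangle\big)_+ .$$

**Proof:**
If the last term is positive, scale $u$ down until its norm is $2\langle\nabla(u),y\rangle$. This moves $u$ by exactly that term. If the scaled vector is 0, we are done. Otherwise its gradient is unchanged. It therefore suffices to prove $\|u-y\|\le\rho_p\|y\|$ under the assumption

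$$\sum_q u_q^p\le2\sum_qu_q^{p-1}y_q. \tag{3}$$

For $p\ge2$ the definition of $\rho_p$, with $x=y_q/u_q$, gives

$$|u_q-y_q|^p\le\rho_p^py_q^p+u_q^p-2u_q^{p-1}y_q.$$

This also holds if $u_q=0$ or $y_q=0$. Summing and using (3) proves the claim.

For $p<2$ give each $q$ in the support of $u$ the probability $u_q^p/\|u\|^p$, and let $Y_q=y_q/u_q$. By (3), $\tau=1/\mathbb EY\le2$. The linear map $Z\mapsto\tau\,\mathbb EZ-Z$ has norm at most 3 on $L_1$. On $L_2$ it is self-adjoint with eigenvalues among $\tau-1$ and $-1$, so its norm is at most 1. By the Riesz–Thorin theorem its norm on $L_p$ is at most $3^{2/p-1}$. It maps $Y$ to $1-Y$. Hence $\sum|u_q-y_q|^p\le\rho_p^p\sum y_q^p$, with sums over the support of $u$. Outside the support, $|u_q-y_q|=y_q$. □

For larger $p$ it is better to compare with the shortest point of a convex relaxation. For $p\ge2$ let

$$\sigma_p=\Big(1+\Big(\frac32\Big)^p\frac{(p-1)^{p-1}}{p^p}\Big)^{1/p}.$$

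Since $(p-1)^{p-1}/p^p\le1/4$, we have $\sigma_p<3/2$.

**Lemma 3** *Let $p\ge2$, and let $z$ have minimal norm in a convex set $Z\subseteq\mathbb R^Q_+$. If $0\le u\le\frac32z$, then $\|u-y\|\le\sigma_p\|y\|$ for all $y\in Z$.*

**Proof:**
Optimality of $z$ gives $\sum_qz_q^{p-1}(z_q-y_q)\le0$. So it suffices to show, in each component,

$$|u-y|^p\le\sigma_p^py^p+(\tfrac32)^pz^{p-1}(z-y).$$

This is clear for $z=0$, so let $z=1$. If $y\ge3/4$, then $|u-y|\le y$, and the claim follows from $\max_{y>0}(y-1)/y^p=(p-1)^{p-1}/p^p$. If $y<3/4$, then

$$|u-y|^p\le(\tfrac32-y)^p\le(\tfrac32)^p(1-\tfrac23y)^2\le(\tfrac32)^p(1-y).\qquad\square$$

The last lemma concerns a passage from a value $u$ towards a value $v$ by small changes $h_1,\dots,h_M$. Any interval of these changes may be carried out alone, at an additional cost of $2D$.

Fix vectors $b\ge0$ and $0\neq D\ge0$, and let $\Psi(x)=\|(x-b)_+\|$. For $u\ge0$ with $N=\Psi(u)\ge\|D\|$, put

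$$A=36K+18,\qquad\lambda=\nabla\big((u-b)_+\big),\qquad\varepsilon=A\,(\|D\|/N)^{1-1/m}. \tag{4}$$

We call a vector $\omega$ *admissible for $(u,b)$* if $\lambda_q+\varepsilon/2\le\omega_q\le\lambda_q+\varepsilon$ for all $q$. We write $h(I)=\sum_{l\in I}h_l$.

**Lemma 4** *In this setting let $v\ge0$, and let $h_1,\dots,h_M\in\mathbb R^Q$ satisfy*

$$|h_l|\le2D,\qquad\sum_l|h_l|\le u+v,\qquad\sum_lh_l\le v-u+D. \tag{5}$$

*If $\Psi(u+h(I)+2D)\ge N-2\|D\|$ for every interval $I\subseteq\{1,\dots,M\}$, then every admissible $\omega$ satisfies*

$$\langle\lambda,u\rangle\le\langle\omega,v\rangle+\varepsilon\|u\|_1 .$$

**Proof:**
Let $L=\|u+v\|_1$ and $\theta=N^{1-1/m}\|D\|^{1/m}$. Then $\|D\|\le\theta\le N\le L$.

Split $\{1,\dots,M\}$ from left to right into $k$ intervals, closing an interval $I$ as soon as $\sum_{l\in I}\|h_l\|\ge\theta$. By (5), $\sum_l\|h_l\|\le L$. Hence $k\le L/\theta+1\le2L/\theta$, and each interval has $\|h(I)\|\le\theta+2\|D\|\le3\theta$.

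By (2) and $\theta^m=N^{m-1}\|D\|$,

$$N-2\|D\|\le\|(u-b)_++h(I)\|+2\|D\|\le N+\langle\lambda,h(I)\rangle+(9K+2)\|D\| .$$

Summing over the $k$ intervals and using (5) and $\lambda\ge0$ gives

$$\langle\lambda,u-v\rangle\le\big(k(9K+4)+1\big)\|D\|\le(18K+9)\frac{L\|D\|}\theta=\frac\varepsilon2\big(\|u\|_1+\|v\|_1\big).$$

The claim follows from $\omega_q\ge\lambda_q+\varepsilon/2$. □

## 3 The Multicriteria TSP

The norm-based analysis of the tree and Christofides heuristics goes back to Ehrgott and Feldmann [7]. Theorem 5 of [6] is the case $\alpha=2$ of the implication

$$\|f(C)\|\le\alpha\cdot\mathrm{opt}\quad\Longrightarrow\quad R_2(C,C^*)\le(\alpha^p+1)^{1/p}. \tag{6}$$

We know of no later paper that studies $R_2$ for the TSP. Three lines of work supply values of $\alpha$.

1. For fixed $Q$, Manthey and Ram [14] compute $(2+\varepsilon)$-approximate Pareto sets. For $Q=2$, Glaßer, Reitwießner and Witek [9] obtain the factor 2 deterministically and the factors $(3/2+\varepsilon,2)$ with randomization.
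2. For arbitrary $Q$, the method of Makarychev and Sviridenko [13] approximates a spanning tree of minimal Euclidean norm within $\sqrt2+\varepsilon$. Doubling this tree and applying (6) gives a ratio of about 3.
3. For one criterion, the factor $3/2$ has been lowered by about $10^{-34}$ [11, 12].

Any factor $\alpha$ in (6) is also an approximation factor for the ordinary metric TSP. For $p=2$, the bound (6) exceeds $1.8$ even at the factor of [11], and it equals $\sqrt2$ for an exact norm minimizer. Theorems 1 and 2 go below the first value on all instances. Theorem 3 goes below the second asymptotically.

Several of our devices come from elsewhere. For $p=2$ the potential in Algorithm 3.1 is of Rosenthal's type [17]. Combining summed exchange inequalities with a pointwise estimate is the method of [1, 5] for congestion games. Algorithm 3.2 uses the ruin and recreate principle [19] and the insertion bound of [16], and chooses its direction as in the Frank–Wolfe method [8]. Algorithm 3.3 combines Wolsey's analysis of Christofides' algorithm [20] with the exchange of intervals of a symmetric difference, which was used for budgeted matchings in [3, 10].

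### 3.1 Algorithms

An *exchange* replaces one edge of a spanning tree so that another spanning tree results. The first algorithm uses a tree that is locally optimal for a shifted norm.

---

**Algorithm 3.1: Shifted Tree Algorithm** ($1<p\le2$)

**Input:** Weights $w(e)$ on $K_n$

**Output:** A tour $C$

- **Step 1** Choose any spanning tree $T$.
- **Step 2** While some exchange lowers $\frac1p\|f(T)+D/2\|^p$ by more than $\|D\|^p/n^2$, perform it.
- **Step 3** Double the edges of $T$ and shortcut an Euler tour to a tour $C$.

---

The second algorithm works on tours directly, so its stopping condition refers to the actual objective vector, with no later shortcuts.

---

**Algorithm 3.2: Reinsertion Algorithm**

**Input:** Weights $w(e)$ on $K_n$

**Output:** A tour $C$

- **Step 1** Choose any tour $C$.
- **Step 2** Write $C=(i_0,\dots,i_{n-1})$. Choose $\omega$ admissible for $(f(C),0)$. Compute a minimum spanning tree $T$ for the weights $\langle\omega,w(e)\rangle$ and root it at $i_0$.
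- **Step 3** For each interval $I\subseteq\{1,\dots,n-1\}$ form a tour $C_I$ as follows. Delete the nodes $i_l$, $l\in I$, from $C$. Reinsert them in order of increasing depth in $T$, each immediately after its parent.
- **Step 4** If $\|f(C_I)\|<\|f(C)\|-\|D\|$ for some $I$, set $C:=C_I$ and go to Step 2. Otherwise return $C$.

---

In Step 3 the parent is always present, because it was either not deleted or reinserted earlier. A subtour on one or two nodes is read as a closed walk.

---

**Algorithm 3.3: Balanced Christofides Algorithm** ($p\ge2$)

**Input:** Weights $w(e)$ on $K_n$

**Output:** A tour $C$

- **Step 1** Find $x\in P$ with $\|f(x)-z\|\le\|D\|$, where $z$ is the point of minimal norm in $f(P)$. Define $\Psi$ with $b=f(x)/2$.
- **Step 2** Find a spanning tree $T$ with $f(T)\le f(x)+QD$. Let $O$ be its set of odd nodes, and set $J:=T$.
- **Step 3** If $\Psi(f(J))<2\|D\|$, go to Step 6. Otherwise choose $\omega$ admissible for $(f(J),b)$, and compute a minimum $O$-join $J'$ for the weights $\langle\omega,w(e)\rangle$.
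- **Step 4** Decompose $J\triangle J'$ into cycles. List its edges cycle by cycle, each cycle in cyclic order. An interval $I$ of this list consists of whole cycles and at most two paths. Obtain an $O$-join $J_I$ from $J$ by flipping the edges of $I$ and then, for each of these paths, the edge joining its ends.
- **Step 5** If $\Psi(f(J_I))<\Psi(f(J))-\|D\|$ for some $I$, set $J:=J_I$ and go to Step 3.
- **Step 6** Shortcut an Euler tour of the multigraph $T+J$ to a tour $C$.

---

**Remark 1** *Powers need not be evaluated exactly. The proofs below allow an error of $\|D\|^p/(2n^2)$ in the comparisons of Algorithm 3.1, and of $\|D\|/2$ in those of the other two algorithms. Moreover, $\varepsilon\ge1/n$ whenever (4) is used. So polynomial precision suffices, and $\omega$ can be chosen rational.*

### 3.2 Approximation Results

Throughout this section $C^*$ is an arbitrary tour and $y=f(C^*)$. We begin with the consequence of local optimality for trees.

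**Lemma 5** *Let $\phi_1,\dots,\phi_Q$ be convex on $[0,\infty)$, and let $g_q(s)=(\phi_q(s)-\phi_q(s-D_q))/D_q$. Let $T$ be a spanning tree and $t=f(T)$. If no exchange lowers $\sum_q\phi_q(f_q(T))$ by more than $2\|D\|^p/n^2$, then*

$$\sum_qt_q\,g_q(t_q)\le\Big(1-\frac1n\Big)\sum_qy_q\,g_q(t_q+D_q)+\frac2n\|D\|^p .$$

**Proof:**
Delete an edge $e^*$ from $C^*$ to obtain a tree $T'$, and take $\pi$ from (F1). For $e\in T$ let $a=w_q(e)$ and $a'=w_q(\pi(e))$. Then $0\le a,a'\le D_q\le t_q$, and convexity gives

$$\begin{aligned}\phi_q(t_q-a+a')-\phi_q(t_q)&=[\phi_q(t_q-a+a')-\phi_q(t_q-a)]-[\phi_q(t_q)-\phi_q(t_q-a)]\\&\le a'g_q(t_q+D_q)-a\,g_q(t_q).\end{aligned}$$

Summation over all $q$ and all $e\in T$ yields

$$-\frac2n\|D\|^p\le\sum_q\big[f_q(T')g_q(t_q+D_q)-t_qg_q(t_q)\big].$$

Now average over the $n$ choices of $e^*$. The average of $f(T')$ is $(1-1/n)y$. □

**Theorem 1** *Let $1<p\le2$, and let $Q$ be part of the input. Algorithm 3.1 runs in polynomial time and is $3^{1/p}$-approximate for the multicriteria metric TSP. For $p=2$ it satisfies $R_2(C,C^*)\le\sqrt{2+4\delta^2}\le\sqrt3$.*

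**Proof:**
The potential lies between 0 and $n^p\|D\|^p$, so there are $O(n^4)$ exchanges.

Let $t=f(T)$ for the final tree, $u=f(C)$ and $r=p-1$. We apply Lemma 5 with $\phi_q(s)=(s+D_q/2)^p/p$. Then $g_q(s)$ is the mean of $\xi^r$ over $[s-D_q/2,\,s+D_q/2]$. By concavity,

$$g_q(t_q+D_q)\le(t_q+D_q)^r.$$

On the interval around $t_q$ we have $\xi\ge t_q/2$. There the second derivative of $\xi^r$ has absolute value at most $4r(1-r)t_q^{r-2}$. The error bound of the midpoint rule and $t_q\ge D_q$ give

$$t_qg_q(t_q)\ge t_q^p-\frac{r(1-r)}6D_q^2t_q^{r-1}\ge t_q^p-\frac{r(1-r)}6D_q^p .$$

By (1), $\sum_qy_q(t_q+D_q)^r\ge2\|D\|^p$. Lemma 5 therefore implies

$$\sum_q\Big[t_q^p-y_q(t_q+D_q)^r-\frac{r(1-r)}6D_q^p\Big]\le0. \tag{7}$$

The triangle inequality and (1) give $2D\le u\le2t$ and $2D\le y$. Summing Lemma 1 over $q$ and using (7), we obtain $\|u-y\|^p\le3\|y\|^p$.

For $p=2$ we also have

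$$(u_q-y_q)^2\le(2t_q-y_q)^2+(y_q-2D_q)^2=2y_q^2+4D_q^2+4\big[t_q^2-y_q(t_q+D_q)\big].$$

With (7) this gives $\|u-y\|^2\le2\|y\|^2+4\|D\|^2\le(2+4\delta^2)\|y\|^2$. □

Global optimality of the tree lowers the worst case further. In particular, the tree algorithm of [6] has a better ratio than the one proved there.

**Theorem 2** *Let $p=2$. Doubling and shortcutting a spanning tree of minimal norm is $\sqrt{13/5}$-approximate for the multicriteria metric TSP. For fixed $Q$ the same ratio is attained in polynomial time.*

**Proof:**
We use only two properties of the tree $T$, where $t=f(T)$:

- $\|t\|\le\|y\|$ for every tour $C^*$.
- No exchange lowers $\frac12\|t\|^2$ by more than $2\|D\|^2/n^2$.

A tree of minimal norm has both. To obtain them in polynomial time, note that some edge $e$ of $C^*$ has $\langle y,w(e)\rangle\ge\|y\|^2/n$. Hence

$$\|f(C^*-e)\|^2\le\langle y,y-w(e)\rangle\le(1-1/n)\|y\|^2.$$

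For fixed $Q$, (F2) yields a tree whose squared norm is within a factor $1+1/n$ of the minimum. This tree has the first property. Then $O(n^4)$ improving exchanges establish the second and preserve the first.

Lemma 5 with $\phi_q(s)=s^2/2$, together with (1), gives

$$\sum_qt_q(t_q-D_q/2)\le\sum_qy_q(t_q+D_q/2).$$

Define

$$\begin{aligned}H_q&=\tfrac{13}5y_q^2+\tfrac{16}5\big[t_q(t_q-D_q/2)-y_q(t_q+D_q/2)\big]+\tfrac45\big[t_q^2-y_q^2\big]\\&=(2t_q-y_q)^2+\tfrac45(y_q-2D_q)(t_q+y_q).\end{aligned}$$

The first expression shows that $\sum_qH_q\le\frac{13}5\|y\|^2$. The second shows that $H_q\ge(2t_q-y_q)^2$.

We also have $H_q\ge a^2$ for $a=y_q-2D_q\in[0,y_q]$. Indeed, $H_q-a^2$ is concave in $a$ and nonnegative at $a=0$. At $a=y_q$ it equals $4(t_q-\frac25y_q)^2+\frac4{25}y_q^2\ge0$.

Since $2D\le f(C)\le2t$, we conclude that $(f_q(C)-y_q)^2\le H_q$ for every $q$. Summation proves the theorem. □

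We turn to the asymptotic ratio. The constant $A$ in (4) depends only on $p$.

**Theorem 3** *Let $1<p<\infty$, and let $Q$ be part of the input. Algorithm 3.2 runs in polynomial time. On metric instances with $A\kappa\le1/2$ it satisfies*

$$R_2(C,C^*)\le\rho_p+8A\kappa .$$

**Proof:**
Every tour has norm between $2\|D\|$ and $n\|D\|$. So (4) is defined in every round, and there are $O(n)$ rounds.

Consider the last round, and let $u=f(C)$ and $v=2f(T)$. For $l=1,\dots,n-1$ let $e_l$ be the edge of $T$ from $i_l$ to its parent, and put

$$h_l=2w(e_l)-w(i_{l-1},i_l).$$

Then $\sum_lh_l=v-u+w(i_{n-1},i_0)$, and (5) holds.

Deleting the nodes of an interval $I$ removes the edges $[i_{l-1},i_l]$, $l\in I$, and one further edge. Closing the gap costs at most $D$. Inserting $i_l$ between its parent $j$ and the current successor $j'$ of $j$ costs

$$w(j,i_l)+w(i_l,j')-w(j,j')\le2w(e_l).$$

Thus $f(C_I)\le u+h(I)+D$. No $C_I$ was accepted and $\Psi$ is monotone, so Lemma 4 applies with $b=0$.

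The tour $C^*$ contains a spanning tree, so $\langle\omega,f(T)\rangle\le\langle\omega,y\rangle$. Lemma 4 gives

$$\|u\|=\langle\lambda,u\rangle\le2\langle\lambda,y\rangle+\varepsilon\big(2\|y\|_1+\|u\|_1\big).$$

Since $\|u\|\ge\mathrm{opt}$, we have $\varepsilon\le A\delta^{1-1/m}$. With $\|\cdot\|_1\le Q^{1-1/p}\|\cdot\|$ we obtain

$$\|u\|\le2\langle\lambda,y\rangle+A\kappa\big(2\|y\|+\|u\|\big). \tag{8}$$

As $A\kappa\le1/2$ and $\langle\lambda,y\rangle\le\|y\|$, this implies $\|u\|\le6\|y\|$. Substituting into (8) gives $\|u\|-2\langle\nabla(u),y\rangle\le8A\kappa\|y\|$. Lemma 2 completes the proof. □

**Corollary 1** *Let $p=2$, and let $Q$ be part of the input. There are an absolute constant $c$ and a polynomial algorithm such that, on every metric instance,*

$$R_2(C,C^*)\le\min\big\{\sqrt3,\ 1+c\sqrt{Q\delta}\,\big\}.$$

**Proof:**
The tour $C_1$ of Algorithm 3.1 has $\|f(C_1)\|\le(1+\sqrt3)\,\mathrm{opt}$. Hence the computable number $\hat\delta=3\|D\|/\|f(C_1)\|$ lies in $[\delta,3\delta]$.

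If $8A\sqrt{Q\hat\delta}\le1/2$, return the tour of Algorithm 3.2. Its ratio is at most $1+8A\sqrt{Q\delta}\le3/2$. Otherwise return $C_1$. In this case $1+28A\sqrt{Q\delta}>2>\sqrt3$. So $c=28A$ suffices. □

**Theorem 4** *Let $2\le p<\infty$, and let $Q$ be part of the input. Algorithm 3.3 runs in polynomial time. On metric instances with $A\kappa\le1/3$ it satisfies*

$$R_2(C,C^*)\le\sigma_p+(3A\kappa)^{2/3}+6\kappa^2 .$$

**Proof:**
In Step 1, convex minimization over $P$ yields $x$ with $\|f(x)\|^p\le\|z\|^p+2^{1-p}\|D\|^p$. Clarkson's inequality (see [2]) and the minimality of $z$ give

$$\Big\|\frac{f(x)-z}2\Big\|^p\le\frac{\|f(x)\|^p+\|z\|^p}2-\Big\|\frac{f(x)+z}2\Big\|^p\le2^{-p}\|D\|^p,$$

as required.

In Step 2, intersect the spanning tree polytope with the $Q$ constraints $f(x')\le f(x)$. By (F3) the intersection is nonempty, and we compute one of its vertices. This vertex lies on a face of the spanning tree polytope of dimension at most $Q$. By (F4), its entries equal to 1 form a forest with at least $n-1-Q$ edges. Any completion of this forest to a spanning tree will do.

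Initially $\Psi(f(J))\le n\|D\|$, so Steps 3 to 5 are executed $O(n)$ times. This proves the claim on the running time.

Let $J$ be the final join, $u=f(J)$ and $N=\Psi(u)$. We claim that

$$N\le3\|D\|+(3A\kappa)^{2/3}\,\mathrm{opt}. \tag{9}$$

This is clear if the loop was left in Step 3. Otherwise let $v=f(J')$. For the $l$-th edge $e$ of the list, let $h_l=w(e)$ if $e\in J'$ and $h_l=-w(e)$ if $e\in J$. Then (5) holds and $f(J_I)\le u+h(I)+2D$, so Lemma 4 applies.

The vector $\lambda$ vanishes wherever $u_q\le b_q$, so $\langle\lambda,u\rangle=N+\langle\lambda,b\rangle$. By (F3),

$$\langle\omega,v\rangle\le\langle\omega,b\rangle\le\langle\lambda,b\rangle+\varepsilon\|b\|_1.$$

Lemma 4 now gives

$$N\le\varepsilon\big(\|u\|_1+\|b\|_1\big)\le\varepsilon Q^{1-1/p}\big(N+2\|b\|\big).$$

Put $\nu=N/\mathrm{opt}$. We have $\varepsilon Q^{1-1/p}=A\kappa\nu^{-1/2}$ and $2\|b\|\le\|z\|+\|D\|\le2\,\mathrm{opt}$. Hence $\nu^{3/2}\le A\kappa(\nu+2)$. Since $A\kappa\le1/3$, this forces $\nu\le1$, and then $\nu^{3/2}\le3A\kappa$. This proves (9).

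Finally,

$$f(C)\le f(T)+f(J)\le\tfrac32z+\xi,\qquad\text{where}\quad\xi=\tfrac32|f(x)-z|+QD+(u-b)_+ .$$

For $p\ge2$ we have $Q\delta\le\kappa^2$. So (9) gives

$$\|\xi\|\le\big((Q+\tfrac92)\delta+(3A\kappa)^{2/3}\big)\mathrm{opt}\le\big(6\kappa^2+(3A\kappa)^{2/3}\big)\|y\|.$$

The componentwise minimum of $f(C)$ and $\frac32z$ lies within distance $\|\xi\|$ of $f(C)$. By Lemma 3 with $Z=f(P)$, it lies within distance $\sigma_p\|y\|$ of $y$. □

### 3.3 Examples

Example 1 of [6] indicates the limit 1 for general multicriteria problems. The following instances establish this limit for the metric TSP in the asymptotic setting. They apply to every algorithm, whatever its running time.

**Proposition 1**

1. *For $1<p<\infty$, no algorithm has asymptotic ratio below 1, even for $Q=2$.*
2. *For each $1<p<2$ there is a $Q$ for which no algorithm has asymptotic ratio 1.*

**Proof:**
*Part 1.* Take the nodes $\{1,\dots,k\}^2$ with $k\ge4$. An edge has $w_1=1$ if its ends differ in the first coordinate, and $w_2=k$ if they differ in the second. All other weights are 0. The minimal values of $f_1$ and $f_2$ are $k$ and $k^2$. Thus $\delta\le(k+1)/k^2\to0$.

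A Pareto optimal tour that minimizes $f_2$ has a value $y$ with $\|y\|\le2k^2$. A Pareto optimal tour that minimizes $f_1$ has $k^2-k$ edges that change only the second coordinate. Its value $y'$ therefore has $\|y'\|\ge k^3-k^2$.

If one tour has ratio at most $\beta$ with respect to both, then $\|y'\|-\|y\|\le\beta(\|y'\|+\|y\|)$. Hence $\beta\ge(k-3)/(k+1)\to1$.

*Part 2.* Take the $n=k^Q$ nodes $\{1,\dots,k\}^Q$. Let $w_q(e)=1$ if the ends of $e$ differ in coordinate $q$, and $w_q(e)=0$ otherwise. Every tour has $\|f(C)\|_1\ge n$, so $\delta\to0$ as $k\to\infty$.

Visiting the lines parallel to axis $q$ one after another gives a tour with $f_j\le n/k$ for all $j\ne q$. Some Pareto optimal tour satisfies the same bounds. Its value divided by $n$ tends to the unit vector $\mathbf e_q$.

For any tour $C$, the vector $x=f(C)/n$ lies in $[0,1]^Q$, and the mean of its entries is at least $1/Q$. The function $\psi(s)=(1-s)^p+(Q-1)s^p$ is convex, and $\psi'(1/Q)\ge0$ because $p<2$. Therefore

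$$\frac1Q\sum_q\|x-\mathbf e_q\|^p=\frac1Q\sum_j\psi(x_j)\ge\psi(1/Q)\ge1-\frac pQ+\frac{Q-1}{Q^p}.$$

For large $Q$ the right side exceeds 1. Fix such a $Q$ and let $k\to\infty$. □

## 4 Conclusions

For $1<p\le2$ the ratio $(2^p+1)^{1/p}$ can be replaced by $3^{1/p}$ on all metric instances, in time polynomial in the number of criteria. For the Euclidean norm the best asymptotic ratio, as $Q\delta\to0$, is exactly 1. It is attained in polynomial time, so in this regime the hardness of the TSP causes no loss in $R_2$.

Three gaps remain. For $2<p<\infty$ we have improved the ratio only asymptotically. For $p=1$ and $p=\infty$ we have not improved it at all, and at $p=1$ the bound $5/2$ of [6, Corollary 3] is better than the limit of our bounds. Finally, we do not know whether every instance has a tour of Euclidean ratio at most 1, or whether the factor $Q$ in the error term of Corollary 1 can be removed.
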